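# RARE CLASSES AND THE ELBOW SETS OF MULTICATEGORY SUPPORT VECTOR MACHINES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Each step along the solution path of the $k$-category support vector machine solves a linear system indexed by the elbow sets, which consist of the observations lying exactly on a margin. We ask how large these sets become as the sample size $n$ grows, and to which classes they belong. Fix a Gaussian kernel and sample the data from a convex body in $\mathbb R^p$. When the regularization parameter is at least a negative power of $n$, every class that is predicted somewhere has an elbow set of polylogarithmic size. A class whose conditional probability stays uniformly below $1/k$ is never predicted, yet its elbow set has exact order $(n/\log n)^{p/(p+1)}$ in a smooth, positively curved body and $\sqrt n$ in a cube. These orders hold along the whole path down to a stretched exponentially small parameter. The coordinate of such a class is constant up to a stretched exponentially small error, and the path equations are correspondingly ill-conditioned.

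*Key words and phrases:* Elbow set, Gaussian kernel, multicategory support vector machine, rare class, solution path.

## 1. Introduction

Hastie, Rosset, Tibshirani and Zhu (2004) showed how to trace the binary support vector machine (SVM) over all values of its regularization parameter $\lambda$. Lee and Cui (2006) did the same for the multicategory SVM (MSVM) of Lee, Lin and Wahba (2004). Their algorithm maintains an elbow set $\mathcal E^j$ for each class $j$. At each joint of the path it solves a system with about $\sum_j|\mathcal E^j|$ unknowns. Lee and Cui plotted the sizes of these sets, class by class, for one simulated sample with a Gaussian kernel. This paper asks how the sizes depend on $n$, and which classes account for them.

Earlier counts concern other regimes. A linear hard-margin SVM has at most $p+1$ support vectors for generic data (Adams, Farnell and Story (2020)). In very high dimension every observation can lie on the margin (Hsu, Muthukumar and Xu (2021), Wang, Muthukumar and Thrampoulidis (2021)). For the binary Gaussian SVM with suitably decreasing $\lambda$, the fraction of support vectors tends to twice the Bayes risk (Steinwart (2004); see also Bartlett and Tewari (2007)). That result works at scale $n$ and does not give the order of the elbow. Rifkin, Pontil and Verri (1999) characterized exactly constant SVM solutions. We study coordinates that are extremely close to constant without being so.

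Suppose that $\sup_x P(Y=j\mid X=x)<1/k$. For $k=2$ this makes the Bayes rule trivial, but for $k\ge3$ the other classes can still pose a nontrivial problem. Put $N=(n/\log n)^{1/(p+1)}$ if the data fill a smooth, positively curved body, and $N=n^{1/(2p)}$ if they fill a cube. Theorem 2 shows that
$$
|\mathcal E^j|\asymp N^p\qquad\text{and}\qquad \lambda\,\Big\|\hat f^j_\lambda+\frac1{k-1}\Big\|_\infty=n^{-\Theta(N)}
$$
simultaneously for all $\lambda\ge n^{-cN}$, and that no class has an elbow of larger order. By contrast, a predicted class has $O((\log n)^{2p})$ elbow points when $\lambda$ is at least a negative power of $n$. In that range, almost all the unknowns in the path equations belong to classes that the machine never outputs.

Section 2 sets up the optimality conditions. Section 3 proves, for any convex body, that the flatness of a coordinate determines the order of its elbow set. Section 4 finds the flatness of a rare class. Section 5 gives the consequences for computation, and Section 6 discusses the scope of the results.

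## 2. Optimality Conditions and the Gaussian Kernel

Let $\Omega\subset\mathbb R^p$ be compact and convex with nonempty interior. The data $(x_i,y_i)$, $i=1,\dots,n$, are independent copies of $(X,Y)\in\Omega\times\{1,\dots,k\}$. We assume that $P(X\in dx,Y=j)=q_j(x)\,dx$, with each $q_j$ bounded above and away from zero on $\Omega$. Let $\mathcal I_j=\{i:y_i=j\}$.

The kernel is $K(s,t)=\exp(-\gamma|s-t|^2)$. Its reproducing kernel Hilbert space $H$ has norm $\|\cdot\|$, while $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are taken over $\Omega$. The distribution, $k\ge2$ and $\gamma$ are fixed, and $n$ is always sufficiently large. Positive constants $c,C$ may change between occurrences, but never depend on $n$, $\lambda$ or a polynomial degree. "With high probability" means with probability tending to one.

Shift the MSVM coordinates to $g^j=f^j+1/(k-1)=a^j+h^j$, where $a^j\in\mathbb R$ and $h^j\in H$. With equal misclassification costs, the MSVM minimizes
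$$
\sum_{j=1}^k\Big\{\Lambda_j(g^j)+\frac\lambda2\|h^j\|^2\Big\}\quad\text{subject to}\quad\sum_{j=1}^k g^j=\kappa:=\frac k{k-1},
\tag{2.1}
$$
where $\Lambda_j(g)=n^{-1}\sum_{i\notin\mathcal I_j}g(x_i)_+$. Since $H$ contains no nonzero constant, $\sum_jh^j=0$. The elbow sets are
$$
\mathcal E^j=\{i\notin\mathcal I_j:\ g^j(x_i)=0\}.
$$
The largest coordinate gives the predicted class, so class $j$ can be predicted at $x$ only if $g^j(x)\ge1/(k-1)$. The intercepts need not be unique, and our statements apply to every solution.

For $v\in\mathbb R^n$, write $[v,u]=n^{-1}\sum_iv_iu(x_i)$. The Karush-Kuhn-Tucker conditions provide multipliers $\alpha_i^j\in[0,1]$. They equal 0 if $i\in\mathcal I_j$ or $g^j(x_i)<0$, and equal 1 if $i\notin\mathcal I_j$ and $g^j(x_i)>0$. With $\bar\alpha=k^{-1}\sum_j\alpha^j$, they satisfy
$$
[\bar\alpha-\alpha^j,\ a+h]=\lambda\langle h^j,h\rangle\qquad\text{for all }a\in\mathbb R,\ h\in H.
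\tag{2.2}
$$
Taking $a+h=g^j$ gives
$$
\lambda\|h^j\|^2\le\|g^j\|_\infty .
\tag{2.3}
$$
Define $\rho_j$ and the *flatness* $L_j$ of class $j$ by
$$
\rho_j=\lambda\|h^j\|=n^{-L_j}.
$$

Let $\Pi_M$ be the polynomials of total degree at most $M$, and let $D_M=\dim\Pi_M\asymp M^p$. We use three standard facts. The sets $\{P>0\}$, $P\in\Pi_M$, have Vapnik-Chervonenkis dimension at most $D_M$, so they have at most $(m+1)^{D_M}$ traces on $m$ points (Vapnik (1998)). For nonzero $P\in\Pi_M$ and $M\ge1$, the inequality of Brudnyi and Ganzburg (1973) gives
$$
\operatorname{vol}\{x\in\Omega:|P(x)|\le t^M\|P\|_\infty\}\le4pt\operatorname{vol}\Omega .
\tag{2.4}
$$
Finally, the Euclidean norm $|P|$ of the coefficient vector satisfies
$$
C^{-M}|P|\le\|P\|_\infty\le C^M|P|.
\tag{2.5}
$$

**Lemma 1.** *The following hold for all sufficiently large $M$.*

(a) *Each $h\in H$ extends to an entire function with $|h(z)|\le\|h\|\exp(2\gamma|\operatorname{Im}z|^2)$.*

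(b) *For each $g=a+h$ there is $P\in\Pi_M$ with $\|g-P\|_\infty\le M^{-M/3}\|h\|$.*

(c) *If $v\in[-1,1]^n$ and $|[v,h]|\le\rho\|h\|$ for all $h\in H$, then*
$$
|[v,P]|\le(\rho M^{2M}+M^{-M/2})\|P\|_\infty\qquad\text{for all }P\in\Pi_M.
$$

**Proof.** The functions $\{(2\gamma)^{|\beta|}/\beta!\}^{1/2}x^\beta\exp(-\gamma\sum_rx_r^2)$ form an orthonormal basis of $H$ (Steinwart, Hush and Scovel (2006)). Their squared moduli at $z\in\mathbb C^p$ sum to $\exp(4\gamma|\operatorname{Im}z|^2)$, which gives (a). Cauchy's estimate at radius $\sqrt M$ then bounds the degree $M$ Taylor remainder on $\Omega$ by $e^{2\gamma M}(C/\sqrt M)^M\|h\|$. This gives (b).

For (c), take $h=e^{-\gamma|x|^2}P(x)\sum_{m\le M}(\gamma|x|^2)^m/m!$. Then $\|h-P\|_\infty\le(C/M)^M\|P\|_\infty$. The polynomial factor of $h$ has degree at most $3M$, so the basis expansion and (2.5) give $\|h\|\le(CM)^{3M/2}\|P\|_\infty$. Now use $|[v,P]|\le\rho\|h\|+\|h-P\|_\infty$. ∎

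## 3. Elbow Size and Flatness

### 3.1. Counting zeros

The first step bounds the number of observations at which a function of moderate relative norm can vanish.

**Lemma 2.** *There is a constant $d_0$ such that, with high probability, the following holds for all integers $d,M$ with $d_0\le d\le n$ and $M\log M\ge80d\log n$. If $g=a+h$ is nonzero and $\|h\|\le d^d\|g\|_\infty$, then some $P\in\Pi_M$ satisfies $g(x_i)P(x_i)>0$ for all but at most $6D_M$ indices $i$.*

**Proof.** Normalize so that $\|g\|_\infty=|g(x_0)|=1$ with $x_0\in\Omega$, and let $\Delta=\operatorname{diam}\Omega$. For a unit vector $u$, put $G(z)=g(x_0+zu)$. Since $|a|\le1+\|h\|$, Lemma 1(a) gives $|G|\le d^{2d}$ on $|z|\le\sqrt d$ when $d_0$ is large. By Jensen's formula, $G$ has at most $5d$ zeros in $|z|<2\Delta$.

Divide $G$ by the Blaschke product of these zeros for that disc. The quotient has no zeros there, is bounded by $d^{2d}$, and has modulus at least 1 at the origin. By Harnack's inequality its modulus is at least $d^{-4d}$ on $|z|\le\Delta$. On this smaller disc, the Blaschke factor of a zero $\zeta$ has modulus at least $|z-\zeta|/(3\Delta)$. Hence
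$$
|G(z)|\ge d^{-4d}n^{-20d}\ge n^{-24d}
$$
for every $z\in[0,\Delta]$ at distance at least $3\Delta n^{-4}$ from the zeros. Polar coordinates at $x_0$ now give
$$
P\big(|g(X)|<n^{-24d}\big)\le Cn^{-3}.
$$

By Lemma 1(b), some $P\in\Pi_M$ has $\|g-P\|_\infty\le\tau:=n^{-24d}/4$. The slab $\{|P|\le\tau\}$ then has probability at most $Cn^{-3}$, and $gP>0$ on the rest of $\Omega$. It remains to show that no polynomial slab of such small probability contains more than $6D_M$ observations.

Following Devroye (1982), append $n^2-n$ independent observations. If an offending slab exists, it misses all the new points with conditional probability at least $1/2$. Slabs have at most $(n^2+1)^{2D_M}\le n^{5D_M}$ traces on the enlarged sample. Under a random permutation, a trace of size $m$ falls within the first $n$ positions with probability at most $n^{-m}$. An offending slab therefore exists with probability at most $2n^{-D_M}$. The sum over $M\ge1$ tends to zero. ∎

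Fix $0<\varepsilon<1/(2p)$ for the rest of this section. If $\rho_l\ge n^{-s}$, then (2.3) gives $g^l\ne0$ and $\|h^l\|\le n^s\|g^l\|_\infty$. For $n^{\varepsilon/2}\le s\le n^{1-\varepsilon/2}$, apply Lemma 2 with $d=\lceil2s/\varepsilon\rceil$ and $M=\lceil160d/\varepsilon\rceil$. We obtain a constant $C_1$, independent of $s$, such that
$$
\rho_l\ge n^{-s}\ \Longrightarrow\
\begin{array}{l}\text{some polynomial }P\text{ of degree at most }C_1s\text{ satisfies}\\ g^l(x_i)P(x_i)>0\text{ for all but at most }C_1s^p\text{ indices.}\end{array}
\tag{3.1}
$$
In particular, $|\mathcal E^l|\le C_1s^p$.

### 3.2. Counting free multipliers

By (2.2), a very flat coordinate makes many weighted sample moments nearly vanish. Off the elbow, the multipliers take only the values 0 and 1. We show that discrete weights of low complexity cannot produce this cancellation unless many weights are left free.

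Let $\mathcal A$ be the finite set of fractions in $[-1,1]$ with denominator at most $k$. Call $w\in\mathcal A^n$ *$L$-simple* if there are polynomials $Q_1,\dots,Q_k$ of degree at most $C_1L$ and an $\mathcal A$-valued function $\chi$ such that
$$
w_i=\chi\big(y_i,\ I(Q_1(x_i)>0),\dots,I(Q_k(x_i)>0)\big)
$$
for all but at most $kC_1L^p$ indices. By the trace bound, the restrictions of $L$-simple vectors to any index set belong to a list of at most $n^{CL^p}$ vectors. This list depends only on the observations in that index set.

**Lemma 3.** *Fix $0<\theta\le1$ and put $\psi(\theta)=(\theta/5)^p/(2\,p!)$. With high probability, there is no integer $L\in[n^\varepsilon,2n^{1/p-\varepsilon}]$ for which some $v\in[-1,1]^n$ has all of the following properties.*

(a) *$|[v,h]|\le n^{-\theta L}\|h\|$ for all $h\in H$.*

(b) *For some class $j$, $v_i\ne0$ for all $i\in\mathcal I_j$.*

(c) *$v$ agrees with an $L$-simple vector $w$ outside a set $F$ of at most $\psi(\theta)L^p$ indices.*

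**Proof.** Put $M=\lfloor\theta L/4\rfloor$ and $D=\lceil\psi(\theta)L^p\rceil$. With high probability every class has at least $c_*n$ observations, for some $c_*>0$. Choose a fixed $t$ so that the sets in (2.4) have probability at most $c_*/4$. Since $D_M\log n=o(n)$ uniformly in $L$, the Vapnik-Chervonenkis theorem shows that, with high probability, each of them contains fewer than $c_*n/2$ observations. On these events, (2.5) gives
$$
\max_{i\in J}|Q(x_i)|\ge C^{-M}|Q|\qquad\text{whenever }Q\in\Pi_M\text{ and }|J|\ge c_*n/2.
\tag{3.2}
$$

Suppose that $v$ exists. Consider the polynomials in $\Pi_M$ that are divisible by the first coordinate and vanish at $x_i$ for all $i\in F$. They form a space of dimension at least $M^p/p!-|F|$, and hence at least $D$. Choose $P_1,\dots,P_D$ in this space with orthonormal coefficient vectors, by a fixed measurable rule that uses only $(x_i)_{i\in F}$. By (a), Lemma 1(c) and (2.5),
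$$
\Big|\sum_{i\notin F}w_iP_b(x_i)\Big|\le n^{-cL},\qquad b=1,\dots,D.
\tag{3.3}
$$

The set $J=\{i\notin F:w_i\ne0\}$ has at least $c_*n/2$ elements. On polynomials divisible by the first coordinate, the derivative $\partial_1$ does not decrease the coefficient norm. So (3.2) shows that the matrix $(\partial_1P_b(x_i))_{i\in J,\,b\le D}$ has smallest singular value at least $C^{-M}$. The Cauchy-Binet formula and the bound $|w_i|\ge1/k$ on $J$ yield $B\subset J$ with $|B|=D$ and
$$
\big|\det\big(w_i\,\partial_1P_b(x_i)\big)_{i\in B,\,b\le D}\big|\ge(C^Mn)^{-D}.
\tag{3.4}
$$

We bound the probability that (3.3) and (3.4) hold together for some choice of $F$, $B$ and $w$. Fix $L$ and disjoint sets $F,B$; there are at most $n^{CL^p}$ such pairs. Condition on all labels and on $(x_i)_{i\notin B}$. This fixes $P_1,\dots,P_D$ and the list of possible restrictions of $w$ to the complement of $B$. Allowing arbitrary values in $\mathcal A$ on $B$ leaves at most $n^{CL^p}$ candidates for $w$.

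Fix a candidate, and fix all but the first coordinate of each $x_i$, $i\in B$. The $D$ sums in (3.3) define a polynomial map of degree at most $M$ in the $D$ remaining variables. By Bézout's theorem, each value has at most $M^D$ preimages at which the Jacobian is nonzero. That Jacobian is the determinant in (3.4). By the area formula, the set on which (3.3) and (3.4) both hold has Lebesgue measure at most
$$
M^D\,(2n^{-cL})^D\,(C^Mn)^D.
$$
The conditional density of $(x_i)_{i\in B}$ is at most $C^D$, and $\Omega$ is bounded. Since $C^M=n^{o(L)}$, integration over the other coordinates gives a probability of at most $n^{-cL^{p+1}}$. The total over all choices is at most $\sum_Ln^{CL^p-cL^{p+1}}$, which tends to zero. ∎

**Theorem 1.** *There are constants $c,C$ such that, with high probability, the following hold for every $\lambda>0$, every solution of (2.1) and every class $j$.*

(i) *If $\lambda\ge n^{-1/\varepsilon}$ and class $j$ is predicted somewhere in $\Omega$, then $|\mathcal E^j|\le C(\log n)^{2p}$.*

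(ii) *If $n^\varepsilon\le L_j\le n^{1/p-\varepsilon}$, $\lambda\ge n^{-cL_j}$ and $\min_\Omega g^j\le1$, then*
$$
cL_j^p\le|\mathcal E^j|\le CL_j^p .
$$

**Proof.** In (i) we have $\|g^j\|_\infty\ge1/(k-1)$, so (2.3) gives $\|h^j\|\le\sqrt{k/\lambda}\,\|g^j\|_\infty$. Apply Lemma 2 with $d=\lceil\varepsilon^{-1}\log n\rceil$ and $M=\lceil80d\log n\rceil$.

The upper bound in (ii) is (3.1). For the lower bound we must rule out that other classes supply the free multipliers. Put $L=\lceil L_j\rceil$. Choose constants $1/2=\theta_0>\theta_1>\dots>\theta_k>0$ with
$$
kC_1\theta_{r+1}^p\le\psi(\theta_r/2),\qquad r=0,\dots,k-1,
\tag{3.5}
$$
and take $c\le\theta_k$. We work on the events of Lemma 2 and of Lemma 3 for these $k$ values $\theta_r/2$.

The $k$ intervals $(n^{-\theta_rL},n^{-\theta_{r+1}L}]$ are disjoint, and $\rho_j$ lies below all of them. Hence one of them contains no $\rho_l$. Fix its index $r$, and let
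$$
T=\{l\ne j:\ \rho_l>n^{-\theta_{r+1}L}\ \text{ or }\ g^l\text{ has no zero in }\Omega\}.
$$
By (3.1), each $l\in T$ has $|\mathcal E^l|\le C_1(\theta_{r+1}L)^p$.

Each $l\notin T$ has $\rho_l\le n^{-\theta_rL}$. Since $\lambda\ge n^{-\theta_kL}$, its oscillation on $\Omega$ is at most $2\|h^l\|=o(1)$. Thus $g^j\le1+o(1)$, and every other coordinate outside $T$ is uniformly $o(1)$ because it has a zero. Since $\kappa>1$, it follows that $\sum_{l\in T}g^l>0$ on $\Omega$. In particular, $T$ is nonempty. Put
$$
v=\frac1{|T|}\sum_{l\in T}\alpha^l-\alpha^j .
$$

By (2.2) and $\sum_lh^l=0$,
$$
[v,h]=\lambda\Big\langle h^j+\frac1{|T|}\sum_{l\notin T}h^l,\ h\Big\rangle .
$$
So $v$ has property (a) of Lemma 3 with $\theta=\theta_r/2$. If $i\in\mathcal I_j$, then $\alpha_i^j=0$, while $g^l(x_i)>0$ and $\alpha_i^l=1$ for some $l\in T$. This gives property (b).

Define $w$ by replacing each $\alpha_i^l$ in $v$ with $I(y_i\ne l,\ g^l(x_i)>0)$. Each coordinate involved either has constant sign or satisfies $\rho_l\ge n^{-L}$. So $w$ is $L$-simple by (3.1). It agrees with $v$ outside $\mathcal E^j\cup\bigcup_{l\in T}\mathcal E^l$. By Lemma 3, this union has more than $\psi(\theta_r/2)L^p$ elements. Now (3.5) gives $|\mathcal E^j|\ge\psi(\theta_r/2)L^p/k$. ∎

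**Remark 1.** The condition $\min_\Omega g^j\le1$ holds whenever $\mathcal E^j$ is nonempty. In the range of part (ii), an elbow set is therefore either empty or of order exactly $L_j^p$.

## 4. Rare Classes

Split the classes into nonempty sets $R$ and $S$. We call the classes in $R$ *rare* if
$$
\inf_{x\in\Omega}\Big\{\frac1{|S|}\sum_{l\in S}q_l(x)-q_j(x)\Big\}>0\qquad\text{for all }j\in R.
\tag{4.1}
$$
For $R=\{j\}$, this says that $\sup_xP(Y=j\mid X=x)<1/k$. For $|S|=1$, it says that one class is uniformly the most probable.

From now on $\Omega$ is of one of two kinds.

- *Smooth case:* $p\ge2$, the boundary is $C^2$ with positive Gaussian curvature, and $N=(n/\log n)^{1/(p+1)}$.
- *Cube case:* $p\ge1$, $\Omega=[-1,1]^p$, and $N=n^{1/(2p)}$.

In the smooth case, Blaschke's rolling theorem provides inner and outer tangent balls of fixed radii at every boundary point.

### 4.1. The resolution of the sample

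The next two lemmas show that $N$ is the degree at which polynomials begin to distinguish the sample from the population.

**Lemma 4.** *For $\eta,\delta>0$ there is $c_0>0$ such that, with probability at least $1-\delta$,*
$$
\Big|\frac1n\sum_{i\in\mathcal I_l}P(x_i)_+-\int_\Omega P_+\,q_l\Big|\le\eta\|P\|_1
$$
*for all classes $l$ and all $P\in\Pi_M$, where $M=\lfloor c_0N\rfloor$.*

**Proof.** Constants in this proof do not depend on $c_0\le1$. Let $\Gamma$ be the reproducing kernel of $\Pi_M$ in $L^2(\Omega)$, so that $\Gamma(x,x)=\max\{P(x)^2:P\in\Pi_M,\ \int_\Omega P^2\le1\}$. Put $\Gamma^*=\max_\Omega\Gamma(x,x)$. With independent random signs $\sigma_i$, define the polynomial $Z(x)=n^{-1}\sum_i\sigma_i\Gamma(x,x_i)$.

By symmetrization and contraction (Ledoux and Talagrand (1991), Theorem 4.12), the expected supremum of the left side over $\|P\|_1\le1$ is at most
$$
4E\sup_{\|P\|_1\le1}|[\sigma,P]|=4E\sup_{\|P\|_1\le1}\Big|\int_\Omega PZ\Big|\le4E\|Z\|_\infty .
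$$
By Markov's inequality, it suffices to make $E\|Z\|_\infty$ arbitrarily small. The variables $\sigma_i\Gamma(x,x_i)$ have variance at most $C\Gamma(x,x)$ and modulus at most $\sqrt{\Gamma(x,x)\Gamma^*}$. With $t_*=\min(t,t^2)$, Bernstein's inequality gives
$$
P(|Z(x)|>t)\le2\exp\big\{-cnt_*/\sqrt{\Gamma(x,x)\Gamma^*}\big\}.
$$

On a ball, $\|P\|_\infty^2\le CM^{p+1}\int P^2$ for $P\in\Pi_M$ (Ditzian and Prymak (2016)). In the smooth case $\Omega$ is a union of balls of a fixed radius, so $\Gamma^*\le CM^{p+1}$. Also $\|\nabla P\|_\infty\le CM^2\|P\|_\infty$ (Wilhelmsen (1974)). Thus $\|Z\|_\infty$ is at most twice the maximum of $|Z|$ over a net of $CM^{2p}\le n^2$ points, and
$$
P(\|Z\|_\infty>2t)\le2n^2\exp(-c\,c_0^{-p-1}t_*\log n).
$$

In the cube case, use the grid with coordinates $\cos(\pi a_r/(2M))$, $a_r=0,\dots,2M$. Then $\|Z\|_\infty$ is at most $2^{p/2}$ times the maximum of $|Z|$ on the grid (Ehlich and Zeller (1964)). The square of the $m$th Legendre polynomial at $\cos\phi$ is at most $\min\{1,1/(m\sin\phi)\}$ (Szegő (1975), Section 7.3). Enlarging $\Pi_M$ to the tensor product space therefore gives $\Gamma^*\le CM^{2p}$. At grid points it gives $\Gamma(x,x)\le CM^{2p}/(b_1\cdots b_p)$, where $b_r=1+\min(a_r,2M-a_r)$. Hence
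$$
P(\|Z\|_\infty>2^{p/2}t)\le C\sum_{b_1,\dots,b_p\ge1}\exp\big(-c\,c_0^{-2p}t_*\sqrt{b_1\cdots b_p}\big).
$$

In both cases, integrating the tail shows that $E\|Z\|_\infty$ is arbitrarily small for small $c_0$ and all large $n$. ∎

**Lemma 5.** *For $\delta>0$ there is $C_0$ such that, with probability at least $1-\delta$, each class $j$ admits a polynomial $P$ of degree at most $C_0N$ with $0\le P\le2^p$ on $\Omega$ and*
$$
\sum_{i\in\mathcal I_j}P(x_i)\ge\max\Big\{1,\ 2k\sum_{i\notin\mathcal I_j}P(x_i)\Big\}.
$$

**Proof.** Given any constant $V$, we construct $P$ from the observations of class $j$ alone so that, with probability as close to one as desired,
$$
\sum_{i\in\mathcal I_j}P(x_i)\ge\max\{1,\ Vn\|P\|_1\}.
\tag{4.2}
$$
Conditional on the labels and on class $j$, the sum over the other classes has mean at most $Cn\|P\|_1$. Markov's inequality with $V$ large, followed by a union bound over $j$, then proves the lemma.

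Let $m=\lceil AN\rceil$, with $A\ge1$ to be chosen, and put
$$
W(\phi)=\Big\{\frac{\sin(m\phi/2)}{m\sin(\phi/2)}\Big\}^{2p+2}.
$$
This is an even trigonometric polynomial of degree at most $(p+1)m$, with $W(0)=1$. It satisfies $W\ge c$ for $|\phi|\le1/m$, and $0\le W\le\min\{1,C(m|\phi|)^{-2p-2}\}$ for $|\phi|\le\pi$.

In the cube case, the corner $[\cos(s/N),1]^p$ has volume at least $cs^{2p}/n$. For a large fixed $s\ge1$, it contains a class $j$ observation $x^*=(\cos\phi_r^*)_{r\le p}$ with probability close to one. Here $0\le\phi_r^*\le s/N$. Define
$$
P(\cos\phi_1,\dots,\cos\phi_p)=\prod_{r=1}^p\{W(\phi_r-\phi_r^*)+W(\phi_r+\phi_r^*)\}.
$$
This is a polynomial of degree at most $p(p+1)m$, and $P(x^*)\ge1$. Each factor has integral at most $C(s/N+1/m)/m$ over $[-1,1]$. So $n\|P\|_1\le(Cs/A)^p$, and (4.2) holds for large $A$.

In the smooth case, let $z$ be a boundary point with outer unit normal $u$. Define $\phi_z(x)\in[0,\pi/2]$ by $\cos\phi_z(x)=1-u^t(z-x)/\operatorname{diam}\Omega$. Then $P_z=W(\phi_z)$ is a polynomial of degree at most $(p+1)m$. Comparison with the tangent balls shows that the cap $\{\phi_z\le t\}$ has volume of order $t^{p+1}$ and diameter at most $Ct$. Summation over dyadic $t$ gives
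$$
n\|P_z\|_1\le C\mu,\qquad\mu:=nm^{-p-1}\sim A^{-p-1}\log n .
$$

There are at least $cm^{p-1}\ge n^{1/4}$ disjoint caps $\{\phi_z\le1/m\}$. The number of class $j$ observations in each is binomial, with mean between $c\mu$ and $C\mu$. For a fixed $V'\ge1$, it equals $r=\lceil V'\mu\rceil$ with probability at least $(c\mu/r)^re^{-C\mu}$. This is at least $n^{-1/8}$ when $A$ is large enough in terms of $V'$.

For multinomial counts, the probability that all are below $r$ is at most the product of the individual probabilities (Mallows (1968)). So, with high probability, some cap contains at least $r$ class $j$ observations. For that cap, $\sum_{i\in\mathcal I_j}P_z(x_i)\ge cV'\mu$. This gives (4.2) when $V'$ is large. ∎

### 4.2. The elbow of a rare class

We compare the MSVM with the machine in which the rare coordinates are set to zero. The argument is related to the construction of positive quadrature rules from sampling inequalities by Mhaskar, Narcowich and Ward (2001).

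**Lemma 6.** *Assume (4.1). For $\delta>0$ there is $c_2>0$ such that, with probability at least $1-\delta$, every solution at every $\lambda>0$ satisfies*
$$
\rho_j\le n^{-c_2N}\quad\text{and}\quad\lambda\|g^j\|_\infty\le n^{-c_2N}\qquad\text{for all }j\in R.
$$

**Proof.** Let $(g_0^l)_{l\in S}$ minimize (2.1) under the restriction $g^j=0$ for $j\in R$, with all observations retained. Let $\beta^l$, $l\in S$, be its multipliers, and let $\bar\beta$ be their average. They satisfy the analogue of (2.2). By convexity, for $l\in S$,
$$
\Lambda_l(g^l)+\frac\lambda2\|h^l\|^2\ge\Lambda_l(g_0^l)+\frac\lambda2\|h_0^l\|^2+[\bar\beta,g^l-g_0^l]+\frac\lambda2\|h^l-h_0^l\|^2 .
$$
Sum over $S$, and use the optimality of $g$ and the identity $\sum_{l\in S}(g^l-g_0^l)=-\sum_{j\in R}g^j$. With $\Phi_j(u)=\Lambda_j(u)-[\bar\beta,u]$, this gives
$$
\sum_{j\in R}\Big\{\Phi_j(g^j)+\frac\lambda2\|h^j\|^2\Big\}+\frac\lambda2\sum_{l\in S}\|h^l-h_0^l\|^2\le0 .
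\tag{4.3}
$$

Since $\beta_i^l=0$ when $y_i=l$, we have $\bar\beta_i\le1-I(y_i\in S)/|S|$. Some $g_0^l$ is positive at each point, so $\bar\beta_i\ge1/|S|$ whenever $y_i\in R$. Writing $u_-=(-u)_+$, we obtain
$$
\Phi_j(u)\ge\frac1n\sum_i\Big\{\frac{I(y_i\in S)}{|S|}-I(y_i=j)\Big\}u(x_i)_++\frac1{n|S|}\sum_{i\in\mathcal I_j}u(x_i)_- .
$$
By (4.1), the population version of the right side is at least $c\|u\|_1$. Lemma 4 with small $\eta$ therefore gives $\Phi_j(P)\ge c\|P\|_1$ for all $P\in\Pi_M$, where $M=\lfloor c_0N\rfloor$. The event on which this holds does not depend on $\lambda$.

Put $\omega=M^{-M/3}$. The functional $\Phi_j$ is 1-Lipschitz in the supremum norm, so Lemma 1(b) gives $\Phi_j(g^j)\ge c\|g^j\|_1-C\omega\|h^j\|$. Substitution in (4.3) yields, for $j\in R$ and $l\in S$,
$$
\|h^j\|\le C\omega/\lambda,\qquad\|g^j\|_1\le C\omega^2/\lambda,\qquad\|h^l-h_0^l\|\le C\omega/\lambda .
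\tag{4.4}
$$
Finally, $\|g^j\|_\infty\le\|g^j\|_1/\operatorname{vol}\Omega+2\|h^j\|$ and $\omega\le n^{-cN}$. ∎

**Theorem 2.** *In the smooth case and in the cube case, for each $\delta>0$ there are constants $c,C$ such that, for all large $n$, the following hold with probability at least $1-\delta$, simultaneously for every $\lambda\ge n^{-cN}$ and every solution of (2.1).*

(i) *Every class $l$ satisfies $|\mathcal E^l|\le CN^p$ and $\lambda\|g^l\|_\infty\ge n^{-CN}$.*

(ii) *Every rare class $j$ satisfies $|\mathcal E^j|\ge cN^p$ and $\lambda\|g^j\|_\infty\le n^{-2cN}$.*

*Thus a rare class is predicted nowhere in $\Omega$, and its elbow set has order $(n/\log n)^{p/(p+1)}$ in the smooth case and $\sqrt n$ in the cube case.*

**Proof.** Take $c\le1$, and use Section 3 with $\varepsilon=1/(4p^2)$. Every fixed multiple of $N$ then lies in the ranges required there. We first show that
$$
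\rho_l\ge n^{-CN}\qquad\text{for every class }l.
\tag{4.5}
$$
This is immediate if $\|h^l\|\ge1/2$. Otherwise $g^l$ has oscillation less than 1, so either $g^l<\kappa$ throughout $\Omega$ or $g^l>0$ throughout $\Omega$. Put $v=\bar\alpha-\alpha^l\in[-1,1]^n$.

If $g^l<\kappa$, then another coordinate is positive at each $x_i$, $i\in\mathcal I_l$. Hence $v_i\ge1/k$ on $\mathcal I_l$. If $g^l>0$, take any $l'\ne l$. On $\mathcal I_{l'}$ we have $\alpha_i^l=1$ and $\alpha_i^{l'}=0$, so $v_i\le-1/k$.

In either case, the polynomial that Lemma 5 provides for the relevant class satisfies $|[v,P]|\ge1/(2kn)$. By (2.2) and Lemma 1(c) with $M=\lceil C_0N\rceil$,
$$
\frac1{2kn}\le2^p\big(\rho_lM^{2M}+M^{-M/2}\big),
$$
which proves (4.5). Part (i) now follows from (3.1) and from $\lambda\|g^l\|_\infty\ge\rho_l^2$, which is (2.3).

For a rare class, Lemma 6 and (4.5) give $c_2N\le L_j\le CN$. If $c\le c_2/2$, Lemma 6 also gives $\lambda\|g^j\|_\infty\le n^{-2cN}$, and so $\|g^j\|_\infty\le n^{-cN}<1/(k-1)$. After decreasing $c$ if necessary, all hypotheses of Theorem 1(ii) hold, and it gives $|\mathcal E^j|\ge cN^p$. ∎

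**Remark 2.** There is no upper restriction on $\lambda$. The large elbow is already present at the start of the path, so early stopping does not avoid it.

## 5. Computation

The path equations (3.9) and (3.14) of Lee and Cui (2006) have a column for each elbow index $(i,j)$ and at most $k$ columns for intercepts. In the row of an elbow index $(r,l)$, column $(i,j)$ has the entry $\{I(l=j)-1/k\}K(x_i,x_r)$. The remaining rows involve the elbow unknowns only through their sums within classes. Let $\boldsymbol A$ be this matrix, formed from the elbow sets at $\lambda$.

**Corollary 1.** *Suppose that a rare class exists. On the event of Theorem 2, throughout its range of $\lambda$, the order of $\boldsymbol A$ is $\Theta(N^p)$ and its condition number is at least $n^{c'N}$ for a constant $c'>0$.*

**Proof.** Let $j$ be rare, and choose $M\asymp N$ with $D_M<|\mathcal E^j|$. There is a unit vector $z$ indexed by $\mathcal E^j$ such that $\sum_iz_iP(x_i)=0$ for all $P\in\Pi_M$. In particular, $\sum_iz_i=0$. Lemma 1(b), applied to $K(\cdot,x_r)$, gives $|\sum_iz_iK(x_i,x_r)|\le\sqrt n\,M^{-M/3}$. Extending $z$ by zeros, we obtain $|\boldsymbol Az|\le\sqrt k\,nM^{-M/3}$. Since $\boldsymbol A$ has an entry equal to 1, its norm is at least 1. ∎

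Large Gaussian kernel matrices are well known to be ill-conditioned; see Karvonen and Oates (2026). Theorem 2 shows that the path algorithm must meet such a matrix even at a fixed $\lambda$.

For an example, let $X$ be uniform on the unit disc and let the three class probabilities be
$$
0.35+0.3X_1,\qquad0.35-0.3X_1,\qquad0.3 .
$$
The Bayes rule divides the disc between Classes 1 and 2. Class 3 holds 30% of the population but is rare in the sense of (4.1). For all $\lambda\ge1/n$, each predicted class has $O((\log n)^4)$ elbow points, while Class 3 has order $(n/\log n)^{2/3}$. The logarithm of the condition number is at least of order $n^{1/3}(\log n)^{2/3}$.

The proof also supplies a remedy when the rare classes are known. One can fix their coordinates at $f^j=-1/(k-1)$ and keep their observations in the loss. By (4.4), this changes the kernel parts of the remaining coordinates by at most $n^{-cN}/\lambda$ in norm. The proof of Theorem 1(i) applies to the reduced machine as well. Its linear systems therefore have polylogarithmic size whenever $\lambda$ is at least a negative power of $n$ and every retained class is predicted.

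## 6. Discussion

The order of a rare elbow is set by the boundary of the support. Polynomials of degree $M$ resolve caps of volume $M^{-p-1}$ in a smooth body and corners of volume $M^{-2p}$ in a cube. The multipliers cancel moments until such a region can be dominated by a single class by chance, and the number of free multipliers has the same order as the number of cancelled moments. The logarithm in the smooth case arises because there are polynomially many caps in which that chance event can occur.

The results are asymptotic, with fixed bandwidth and bounded support, and the constants have not been optimized. They do not cover the normal mixtures simulated by Lee and Cui (2006), and they do not explain the plateau in $\lambda$ observed there. It also remains open whether a rare class changes the order of the number of joints on the path.
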